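\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\sD}{\mathscr D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\hAdv}{\widehat{\mathsf{Adv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Many Domains, Finite Samples:\\
The Exact Limit of the Adversarial Loss in Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial domain generalization trains an encoder against a discriminator that guesses which of $k$ sampled domains produced an input. Deng et al.\ (2020) found the limit of the adversarial loss as $k\to\infty$, when there are finitely many possible domains and each is known exactly. We find the limit of the loss that is actually optimized, the one computed from $n$ samples per domain, in every regime $k\log k/n\to\tau\in[0,\infty]$ and for a possibly uncountable family of domains. Under boundedness and capacity assumptions, the limit is given by an explicit variational formula in which no constant depends on the feature dimension or on the capacity. It equals the population limit if and only if $n/(k\log k)\to\infty$. For instance, at $n=k\log k$ a perfectly invariant representation has limiting loss $e$ instead of $1$. The proof rests on a covering lemma for the cells of a multiclass linear classifier. We also remove the finiteness and density assumptions from the population limit, give a non-asymptotic sampling bound of optimal order, and show that for every finite $\tau$ the limit takes its least value exactly at invariant representations.
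\end{abstract}

\section{Introduction}

Suppose that a consortium of hospitals wants a diagnostic rule that will also work at a clinic outside the consortium. One strategy is to encode patient records so that the hospital of origin cannot be recognized, and to predict from the encoding. Recruiting more hospitals exposes more of the variation that the encoding should remove. It also gives the discriminator, which tries to recognize the hospital, more outputs with which to fit noise. What does the discriminator's score measure when the consortium is large? How many records must each member contribute for the score to reflect real differences between hospitals?

Deng et al.~\cite{rvr} answered the first question for unlimited data. Let $k$ domains be drawn independently from a distribution $\mu$ on $N<\infty$ possible ones, whose features have almost everywhere continuous densities. Their main result \cite[Theorem 3.1]{rvr} is that the population adversarial loss of an encoder $\phi$ converges to
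\begin{equation}\label{eq:old}
\sup_{\zeta}\ \sup_{A_1,\dots,A_N}\ \sum_{j=1}^N \bP_{x\sim D_j^*}\big(\zeta(\phi(x))\in A_j\big).
\end{equation}
Here $\zeta$ is the discriminator's feature map and $A_1,\dots,A_N$ partition the feature space $\bR^p$. Their finite-sample bound \cite[Theorem 3.2]{rvr} contains a term of order at least $\sqrt{k^3/n}$, so, as displayed, it connects \eqref{eq:old} with the data only when each domain has $n\gg k^3$ samples.

\paragraph{Approach.}
We keep the model and the algorithm of \cite{rvr} and let $k$ and $n$ grow together. The last layer of the discriminator divides $\bR^p$ into $k$ convex cells and gives one cell to each domain. We show that, to leading order, all overfitting comes from choosing which domain receives which cell. The freedom to choose the shapes of the cells, the feature map and the encoder adds nothing to it.

\paragraph{Contributions.}
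Our main result is Theorem~\ref{thm:main}. For finitely many domains it says that, if $k\log k/n\to\tau<\infty$, then the \emph{empirical} adversarial loss converges almost surely to
\begin{equation}\label{eq:new}
\sup_{\zeta}\ \sup_{A_1,\dots,A_N}\ \sum_{j=1}^N H\Big(\bP_{x\sim D_j^*}\big(\zeta(\phi(x))\in A_j\big),\ \tau\mu(D_j^*)\Big),
\end{equation}
where $H(a,t)$ is the root $y\ge a$ of $y\log(y/a)-y+a=t$. This is \eqref{eq:old} when $\tau=0$ and is strictly larger when $\tau>0$. If $\tau=\infty$, the loss diverges. The theorem also covers continuous families of domains. Section~\ref{sec:learning} further contains the population limit for general $\mu$ and Borel feature maps, a sampling bound of order $\sqrt{k\log(kn)/n}$ with a matching lower bound for polynomial $n$, and the consequences for minimizers. Section~\ref{sec:invariant} characterizes invariance in terms of the new limit.

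\paragraph{Related Work.}
The algorithm descends from domain-adversarial training \cite{ganin} and fair representation learning \cite{madras}. Later analyses of adversarial domain generalization bound the target risk by divergences between domains \cite{sicilia,madg}. Other recent work asks how many domains, or how many samples per domain, are needed to learn a good predictor \cite{dhs,dgh,zheng}. These results concern prediction error. For the limit of the $k$-way adversarial loss we know of no result beyond \cite{rvr}. Classification with randomly sampled classes is studied in \cite{zab}, with the aim of extrapolating test accuracy.

Three bodies of work supply ideas that we use. First, the logarithm of our population limit is, for a fixed feature map, the \emph{maximal leakage} of Issa, Wagner and Kamath \cite{iwk}. That quantity and its interpretation through guessing are known, and our proof of the population limit follows the grid construction of \cite{rvr}. Second, the function $H$ is familiar from Erd\H{o}s--R\'enyi laws \cite{er}, from maximum loads in occupancy problems \cite{rs}, and from random geometric graphs of logarithmic degree \cite{mm}. Third, our covering lemma adapts the expansion--containment property of Macbeath regions and the packing argument behind economical cap coverings \cite{elr,bl,afm}. To our knowledge the lemma itself and the limit \eqref{eq:new} are new.

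\section{Formal setup}

A domain is a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X\subseteq\bR^d$. Let $\sD$ be a separable metric space of domains on which $D\mapsto D(A)$ is continuous for each Borel set $A$, and let $\mu$ be a Borel probability measure on $\sD$ with full support. After restriction to the support of $\mu$, this covers every countable family (with the discrete metric) and every family having densities with respect to one $\sigma$-finite measure (with the total variation metric).

Draw $D_1,D_2,\dots$ independently from $\mu$. At stage $k$ we observe independent samples $S_1,\dots,S_k$, where $S_i$ consists of $n=n(k)$ independent draws from $D_i$. The samples at different stages may be coupled in any way. Let $P_D$ be the covariate marginal of $D$, let $P_i=P_{D_i}$, and let $\hat P_i$ be the empirical covariate distribution of $S_i$. The image of a measure $P$ under a map $g$ is $P^g$. Logarithms are natural, $|A|$ is volume or cardinality, and all suprema are assumed measurable.

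\paragraph{Algorithm.}
Fix classes of Borel maps: encoders $\phi\in\Phi$ into $\bR^s$, predictors $f\in\mathcal F$ from $\bR^s$ to $\{0,1\}$, and feature maps $\zeta\in\Upsilon$ from $\bR^s$ to $\bR^p$. Put $\cG=\{\zeta\circ\phi\}$. A \emph{head} is a $k$-tuple of affine functions $\psi_1,\dots,\psi_k$ on $\bR^p$. On input $x$, the discriminator returns the \emph{label} $i$ that maximizes $\psi_i(\zeta(\phi(x)))$, breaking ties uniformly at random. The \emph{cells} of the head are the disjoint open convex sets
\[
O_i=\{z:\psi_i(z)>\psi_j(z)\text{ for all }j\ne i\}.
\]

\paragraph{Loss function.}
For $g\in\cG$, the population and empirical adversarial losses are
\begin{equation}\label{eq:adv}
\Adv_k(g)=\sup_{\text{heads}}\sum_{i=1}^kP_i^g(O_i),\qquad
\hAdv_k(g)=\sup_{\text{heads}}\sum_{i=1}^k\hat P_i^g(O_i).
\end{equation}
For any functional $F$ on $\cG$ we write $F(\phi)=\sup_{\zeta\in\Upsilon}F(\zeta\circ\phi)$. The algorithm minimizes
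\[
\hat\cL_k(f,\phi)=\frac1{kn}\sum_{i=1}^k\sum_{(x,y)\in S_i}\one\{f(\phi(x))\ne y\}+\lambda\,\hAdv_k(\phi),\qquad\lambda>0.
\]

\begin{remark}
Crediting each tied label with its chance of being chosen does not change the suprema in \eqref{eq:adv}, by Lemma~\ref{lem:heads}(a). So these are the losses of \cite{rvr}.
\end{remark}

\section{Theoretical Results}

All proofs are in Appendix~\ref{app}.

\subsection{Learning theoretic analysis}\label{sec:learning}

We start with the population loss. Let $\nu_g$ be the least measure that dominates every $P_D^g$ setwise:
\[
\nu_g(A)=\sup\Big\{\sum_{j=1}^mP^g_{D_j^*}(A_j):\ m\ge1,\ D_j^*\in\sD,\ A_1,\dots,A_m\text{ a Borel partition of }A\Big\}.
\]
Put $\Lambda_0(g)=\nu_g(\bR^p)\in[1,\infty]$. For finite $\sD$, the number $\Lambda_0(\phi)$ is \eqref{eq:old}.

\begin{theorem}\label{thm:pop}
We have $\Adv_k(\phi)\le\Lambda_0(\phi)$, and almost surely $\Adv_k(\phi)\to\Lambda_0(\phi)$ for all $\phi\in\Phi$.
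\end{theorem}

No density is needed here. The theorem thus applies to ReLU features, whose laws often charge lower-dimensional sets. For the empirical loss we make two assumptions.

\begin{assumption}[Boundedness]\label{as:bdd}
\emph{(a)} Each $P_D^g$ has a density $\rho_D^g\le B_\rho$, for a constant $B_\rho$.
\emph{(b)} For each $\eps>0$ there is a cube $Q$ with $\nu_g(\bR^p\setminus Q)\le\eps$ for all $g\in\cG$.
\emph{(c)} For each $\eta>0$, $\sD$ has a finite Borel partition into sets of positive measure such that $\|\rho_D^g-\rho_{D'}^g\|_\infty\le\eta$ for all $g\in\cG$ whenever $D,D'$ lie in the same part.
\end{assumption}

For finite $\sD$, (c) is automatic and (a), (b) are equivalent to \cite[Assumption 3.2]{rvr}. Parts (a) and (b) imply $\bar\Lambda:=\sup_g\Lambda_0(g)<\infty$.

Let $\Pi_k(m)$ be the largest number of distinct traces that the tuples $(g^{-1}O_1,\dots,g^{-1}O_k)$ leave on a set of at most $m$ points, as $g$ and the head vary.

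\begin{assumption}[Capacity]\label{as:vc}
The class $\Xi$ of sets $\{x:w^\top g(x)+b>0\}$, with $g\in\cG$, $w\in\bR^p$, $b\in\bR$, has VC dimension $V<\infty$. Moreover, either all $g\in\cG$ take values in one bounded set, or there is a constant $\cV>0$ with
\begin{equation}\label{eq:growth}
\log\Pi_k(m)\le\cV k\log(km)\qquad(k\ge2,\ m\ge1).
\end{equation}
\end{assumption}

The first sentence is the condition on $\Xi$ in \cite[Assumption 3.3]{rvr}. The second is additional. It holds if the last hidden layer has a bounded activation. It also holds for any fixed network with piecewise polynomial activations. Indeed, the traces are then determined by the signs of $O(mk^2)$ polynomials of bounded degree in $O(k)$ parameters, so Warren's bound gives \eqref{eq:growth}, as in \cite{gj}.

\begin{definition}[Limiting loss]\label{def:limit}
For $a,t\ge0$ let
\[
H(a,t)=\inf_{\theta>0}\frac{a(e^\theta-1)+t}{\theta}.
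\]
A \emph{soft partition} is a finite family of Borel functions $q_j\ge0$ on $\bR^p$ with $\sum_jq_j\le1$. For $0\le\tau<\infty$ let
\[
\Lambda_\tau(g)=\sup\ \sum_{j}H\Big(\inf_{D\in E_j}\int q_j\,dP_D^g,\ \tau\mu(E_j)\Big),
\]
where the supremum is over soft partitions $(q_j)$ and disjoint nonempty Borel sets $E_j\subseteq\sD$.
\end{definition}

Since $H(a,0)=a$, this agrees with the earlier definition of $\Lambda_0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bdd} and~\ref{as:vc} hold, and let $k\log k/n\to\tau\in[0,\infty]$ as $k\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then almost surely
\[
\lim_{k\to\infty}\hAdv_k(\phi)=\Lambda_\tau(\phi)\qquad\text{for all }\phi\in\Phi.
\]
For finite $\sD$ this limit equals \eqref{eq:new}. The convergence is uniform in $\phi$ if
\begin{equation}\label{eq:compact}
\{\rho_D^g:g\in\cG\}\text{ is relatively compact in }L^1(\bR^p)\text{ for each }D\in\sD.
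\end{equation}
\item[(b)] If $0<\tau<\infty$, then $\Lambda_0(\phi)<\Lambda_\tau(\phi)\le H(\Lambda_0(\phi),\tau)$ for every $\phi$.
\item[(c)] If $\tau=\infty$, then for every $\phi$, almost surely $\hAdv_k(\phi)\to\infty$.
\end{enumerate}
\end{theorem}

Passing to subsequences gives a sharp criterion, valid for every encoder:
\[
\hAdv_k(\phi)\to\Lambda_0(\phi)\ \text{ almost surely}\quad\Longleftrightarrow\quad \frac{n}{k\log k}\to\infty .
\]
For finite $\sD$, the limit \eqref{eq:old} sees only the support of $\mu$, whereas at $\tau>0$ the frequencies of the domains enter as well. As an example with uncountably many domains, take Gaussian covariates whose parameters range over a compact set of nondegenerate values, and a compact class $\cG$ of linear maps of rank $p$. All the hypotheses then hold, including \eqref{eq:compact}.

Here is the idea of the proof. Cut $\bR^p$ into about $k$ slabs. Among order $k$ slabs of probability $a/k$, the one holding the most points of $S_i$ has empirical mass about $H(a,\tau)/k$, and almost all domains can be matched to such slabs simultaneously. This gives the lower bound. The upper bound is harder, because a head has $(p+1)k$ parameters and a union bound over heads multiplies $\tau$ by a factor that grows with $p$. Lemma~\ref{lem:cover} shows that, for any large constant $\xi$, all but $O(k/\xi)$ cells fit into $O(k/\xi)$ parallelepipeds of volume $O(\xi/k)$. In each of these, the number of domains that can beat the slab value is bounded independently of $\xi$. Only a fraction $O(1/\xi)$ of the domains can therefore do so.

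\paragraph{Non-asymptotic generalization bounds.}
The next result gives the size of the sampling error above the threshold.

\begin{theorem}\label{thm:rate}
\emph{(a)} Assume only \eqref{eq:growth} and $\bar\Lambda<\infty$. For $k\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\sup_{\phi\in\Phi}\big|\hAdv_k(\phi)-\Adv_k(\phi)\big|\le4\sqrt{\bar\Lambda\kappa}+2\kappa,
\qquad\kappa=\frac{\cV k\log(2k^2n)+\log(2/\delta)}{n}.
\]
\emph{(b)} Suppose that $\Lambda_0(\phi)=1$, that $P_D^{\zeta\circ\phi}$ has a density for some $\zeta$, and that $k\log k\le n\le k^C$ for a constant $C$. Then
\[
\bE\big[\hAdv_k(\phi)-\Adv_k(\phi)\big]\ge(1-o(1))\sqrt{2k\log k/n}.
\]
\end{theorem}

If $|\sD|=N$, then $\bar\Lambda\le N$. So under \eqref{eq:growth}, part (a) improves the adversarial sampling term of \cite[Theorem 3.2]{rvr} by a factor of order $k$, up to logarithms. It follows from a standard relative deviation argument, applied to all domains at once. Part (b) shows that for polynomial $n$ its order is optimal, including the logarithm.

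\paragraph{Consistency.}
Define $\cL_\tau(f,\phi)=\bE_{D\sim\mu}\bP_{(x,y)\sim D}(f(\phi(x))\ne y)+\lambda\Lambda_\tau(\phi)$.

\begin{theorem}\label{thm:cons}
In the setting of Theorem~\ref{thm:main}(a), assume \eqref{eq:compact} and that $\{f\circ\phi\}$ has finite VC dimension. Then almost surely $\sup_{f,\phi}|\hat\cL_k-\cL_\tau|\to0$, and any minimizers $(\hat f_k,\hat\phi_k)$ of $\hat\cL_k$ satisfy $\cL_\tau(\hat f_k,\hat\phi_k)\to\inf\cL_\tau$.
\end{theorem}

\begin{remark}
The value of $\tau$ can change which encoder is learned. Take two equally likely domains and two encoders, one giving the domains the same feature law and one giving them disjoint supports. By \eqref{eq:new}, the penalties differ by $\lambda(H(2,\tau)-H(1,\tau))$. This is $\lambda$ at $\tau=0$ and larger for $\tau>0$. If the second encoder's advantage in prediction error lies strictly between these two values, then it is optimal for $\cL_0$, but the algorithm eventually selects the first.
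\end{remark}

\subsection{Characterization of invariant representation mappings}\label{sec:invariant}

\begin{definition}
An encoder $\phi$ is \emph{invariant} if, for every $\zeta\in\Upsilon$, the law $P_D^{\zeta\circ\phi}$ is the same for all $D\in\sD$, whether seen or unseen.
\end{definition}

\begin{theorem}\label{thm:inv}
For every $\tau\in[0,\infty)$ we have $\Lambda_\tau(\phi)\ge H(1,\tau)$, with equality if and only if $\phi$ is invariant.
\end{theorem}

The penalty therefore still singles out invariance at the critical sample size, but its baseline moves. Since $H(1,1)=e$, with $n\sim k\log k$ the best discriminator has training accuracy $(e+o(1))/k$ on features that carry no information about the domain.

\section{Discussion}

Under our assumptions, the empirical adversarial loss estimates its population limit exactly when each domain supplies many more than $k\log k$ samples, and Theorem~\ref{thm:main} says what it estimates at the boundary. The results have limits. They concern the $0$--$1$ loss, exact maximization over discriminators, equal sample sizes, and classes $\Phi,\Upsilon$ that do not grow with $k$. We do not give a rate for the population error $\Lambda_0-\Adv_k$. We also do not know whether the second sentence of Assumption~\ref{as:vc}, which serves only to control the tails of the features, can be dropped. Finally, the covering lemma is a statement about volume, so the critical limit for singular feature laws remains open.

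\appendix
\section{Proofs}\label{app}

We condition on the sequence $(D_i)$, except when using the law of large numbers for it and in the proof of Theorem~\ref{thm:cons}. All failure probabilities in almost sure statements are summable in $k$, and we apply the Borel--Cantelli lemma without comment. We use the following known results.
\begin{enumerate}
\item[(F1)] The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \cite{hoeffding}.
\item[(F2)] A multinomial or multivariate hypergeometric vector $(N_j)$ satisfies $\bP(N_j<s\text{ for all }j)\le\prod_j\bP(N_j<s)$, and so does any subvector \cite{jp}.
\item[(F3)] For $\gamma>0$ there is $L=L(p,\gamma)$ such that each bounded open convex $K\subset\bR^p$ satisfies $K^-\subseteq K\subseteq K^+$ and $|K^+\setminus K^-|\le\gamma|K|$, for some intersections $K^\pm$ of at most $L$ open halfspaces. (Put $K$ in John position, take $K^+$ from Dudley's approximation theorem \cite{dudley}, and shrink it to get $K^-$.)
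\end{enumerate}
Let $\cC_L$ be the class of intersections of at most $L$ sets from $\Xi$ or their complements. By Sauer's lemma it leaves at most $(2(m+1)^V)^L$ traces on $m$ points. Preimages of boxes and parallelepipeds under maps in $\cG$ belong to $\cC_{2p}$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:H}
On $[0,\infty)^2$, $H$ is continuous, nondecreasing, homogeneous of degree one and superadditive, with $H(a,0)=a$ and $H(0,t)=0$. For $a>0$, $H(a,t)$ is the root $y\ge a$ of
$I(y,a):=y\log(y/a)-y+a=t$. For each $\gamma>0$ there is $C_\gamma$ such that
\begin{equation}\label{eq:stable}
|H(x)-H(x')|\le\gamma(\|x\|_1+\|x'\|_1)+C_\gamma\|x-x'\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
As an infimum of nondecreasing linear functions, $H$ is nondecreasing, homogeneous, superadditive, concave and upper semicontinuous. Concavity gives continuity in the interior. We have $H(a,t)\ge a$, with equality on the boundary, and this gives continuity there. For $y\ge a>0$, the inequality $y\le H(a,t)$ is equivalent to $\sup_{\theta>0}[\theta y-a(e^\theta-1)]\le t$, and this supremum is $I(y,a)$. By homogeneity it suffices to prove \eqref{eq:stable} when $\|x\|_1+\|x'\|_1=1$, where it follows from uniform continuity and boundedness.
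\end{proof}

We write $o_\eps(1)$ for a quantity that tends to $0$ with $\eps$, uniformly in $g$, the head and $k$. Consider a sum of values of $H$ whose arguments have bounded total. By \eqref{eq:stable}, changing the arguments by $O(\eps)$ in total changes the sum by $o_\eps(1)$, \emph{whatever the number of terms}.

A \emph{slab partition} of a cube is obtained by dividing it into a grid of half-open subcubes, and cutting each subcube into finitely many half-open boxes (slabs) by hyperplanes orthogonal to the first axis.

\begin{lemma}\label{lem:heads}
Let $R_1,\dots,R_k$ be probability measures on $\bR^p$, and let $a=\sup_{\rm heads}\sum_iR_i(O_i)$.
\emph{(a)} Counting ties, broken uniformly, does not increase this supremum.
\emph{(b)} If $K_1,\dots,K_m$ are distinct slabs of a slab partition and $i_1,\dots,i_m$ are distinct labels, then $a\ge\sum_sR_{i_s}(K_s)$. The same holds for a partition of $\bR^p$ by parallel hyperplanes.
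\end{lemma}

\begin{proof}
(a) Uniform tie-breaking is the average, over permutations $\sigma$, of the rule that picks the tied label with largest $\sigma(i)$. Add $\sigma(i)/t$ to $\psi_i$. For all large $t$, any given point lies in the cell of the label picked by this rule. Apply Fatou's lemma.

(b) For thresholds $s_1<\dots<s_r$ put $u_j(y)=\sum_{l\le j}(y-s_l+1/t)$, $0\le j\le r$. For fixed $y$ and large $t$, the index $j=|\{l:s_l\le y\}|$ beats every other index by at least $1/t$. This handles parallel hyperplanes. For a slab partition, add the $p$ functions of this kind that identify the subcube of a slab, multiply by $t^2$, and add the function that identifies the slab within its subcube. Give label $i_s$ the resulting score of $K_s$, and give unused labels the score $-t^3$. Each point of $K_s$ then lies in $O_{i_s}$ for all large $t$. Apply Fatou's lemma again.
\end{proof}

The next lemma is a relative deviation bound, proved by offset symmetrization in the manner of \cite{lrs}.

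\begin{lemma}\label{lem:rel}
Consider a class of tuples $C=(C_1,\dots,C_k)$ of subsets of $\mathcal X$ that leaves at most $\Pi$ traces on any $2kn$ points. Put $P(C)=\sum_iP_i(C_i)$, $\hat P(C)=\sum_i\hat P_i(C_i)$, and let $\kappa\ge\log(2\Pi/\delta)/n$. For $0<\alpha\le1/2$, with probability at least $1-\delta$,
\[
|\hat P(C)-P(C)|\le4\alpha P(C)+\kappa/\alpha\qquad\text{for all }C.
\]
\end{lemma}

\begin{proof}
Fix a sign, and let $Z=\sup_C\{\pm(\hat P-P)(C)-\alpha(\hat P+P)(C)\}$. By Jensen's inequality, $\bE e^{2\alpha nZ}$ does not decrease if $P$ is replaced by an independent copy of $\hat P$. Swap each sample point with its copy independently with probability $1/2$. For a fixed trace, a pair with membership indicators $\chi,\chi'$ contributes the factor
\[
\cosh(2\alpha(\chi-\chi'))\,e^{-2\alpha^2(\chi+\chi')}\le1.
\]
Hence $\bE e^{2\alpha nZ}\le\Pi$ and $\bP(Z>\kappa/(2\alpha))\le\delta/2$. The two signs together give $|\hat P-P|\le\alpha(2P+|\hat P-P|)+\kappa/(2\alpha)$, which implies the claim.
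\end{proof}

\subsection{Proofs of Theorems~\ref{thm:pop} and~\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Cells are disjoint, so $\Adv_k(g)\le\Lambda_0(g)$. Almost surely $(D_i)$ visits every nonempty open set infinitely often, and we work on this event. Fix $g$, domains $D_1^*,\dots,D_m^*$, a Borel partition $A_1,\dots,A_m$ of $\bR^p$, and $\eps>0$. Choose compact sets $A_j'\subseteq A_j$ with $\sum_jP^g_{D_j^*}(A_j\setminus A_j')\le\eps$. Cover them by a grid of $r$ subcubes, none of which meets two of them. For each subcube $G$ meeting $A_j'$, continuity lets us choose a new label $i$ with $P_i^g(G)\ge P^g_{D_j^*}(G)-\eps/r$. By Lemma~\ref{lem:heads}(b), $\Adv_k(g)\ge\sum_jP^g_{D_j^*}(A_j)-2\eps$ for all large $k$. Take the supremum over all choices, including $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Apply Lemma~\ref{lem:rel} to the tuples $(g^{-1}O_i)_i$, for which $P(C)\le\bar\Lambda$, with $\alpha=\frac12\min\{1,\sqrt{\kappa/\bar\Lambda}\}$. This bounds $\sup_g|\hAdv_k(g)-\Adv_k(g)|$ as claimed.

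(b) Here $\Adv_k(\phi)=1$, and all domains have the same law under $g=\zeta\circ\phi$. Cut $\bR^p$ into $k$ parallel slabs of probability $1/k$. For $i=1,\dots,k$ in turn, give label $i$ an unused slab containing the most points of $g(S_i)$. The set of unused slabs is independent of $S_i$, so each label collects at least $\ell=n/k$ points in expectation.

Fix $0<\beta<1$ and let $s=\lceil\ell+\beta\sqrt{2\ell\log k}\rceil$. Slud's inequality \cite{slud} states that $\bP(\mathrm{Bin}(n,q)\ge s)$ is at least the standard normal upper tail at $(s-nq)/\sqrt{nq(1-q)}$, for $q\le1/4$ and integers $nq\le s\le n$. So a given slab has at least $s$ points with probability at least $k^{-\beta^2-o(1)}$. By (F2), a label $i\le\beta k$ collects fewer than $s$ points with probability at most $\exp(-k^{1-\beta^2-o(1)})$. Since $s\le k^C$, it collects at least $s-o(1)$ in expectation. Lemma~\ref{lem:heads}(b) now gives $\bE\hAdv_k(g)\ge1+(\beta^2-o(1))\sqrt{2k\log k/n}$. Let $\beta\to1$.
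\end{proof}

\subsection{A covering lemma for the cells of a head}

\begin{lemma}\label{lem:cover}
There is a constant $c_p$, depending only on $p$, with the following property. Let $Q$ be an open cube, let $0<v\le|Q|$, and let $O_1,\dots,O_k$ be the cells of any head. There are at most $c_p|Q|/v$ parallelepipeds, each of volume at most $c_pv$, such that all but at most $c_p|Q|/v$ of the nonempty sets $O_i\cap Q$ are contained in one of them.
\end{lemma}

\begin{proof}
Center $Q$ at the origin and put $u=\max_i\psi_i$. For $z\in\bR^p$ and $t\ge0$ define
\[
\Delta_z(h)=u(z+h)+u(z-h)-2u(z),\qquad M(z,t)=\{h\in2\overline Q:\Delta_z(h)\le t\}.
\]
The function $\Delta_z$ is convex, even and nonnegative, and vanishes at $0$. So $M(z,t)$ is compact, convex and symmetric, increases with $t$, and equals $2\overline Q$ for large $t$. Its volume is continuous in $t$. Right continuity follows from nested intersections, and left continuity from $(s/t)M(z,t)\subseteq M(z,s)$ for $0<s<t$.

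\emph{Step 1: nearby centers give comparable sets.} We claim that
\begin{equation}\label{eq:engulf}
z'\in z+\tfrac12M(z,t)\quad\Longrightarrow\quad\tfrac14M(z,t)\subseteq M(z',t)\subseteq4M(z,t).
\end{equation}
Subtracting an affine function from $u$ changes no $\Delta$, so in this step assume $u\ge0$ and $u(z)=0$. Then $u\le t$ on $z+M(z,t)$. Put $w=z'-z$. By convexity, $u(z\pm w)\le t/2$.

If $h\in\frac12M(z,t)$, then $w\pm h\in M(z,t)$. Hence $\Delta_{z'}(h)\le2t$ and $\Delta_{z'}(h/2)\le t$, which proves the first inclusion. If $h\in M(z',t)$, then $u(z'+h)+u(z'-h)\le t+2u(z')\le2t$. The point $z\pm h/2$ is the midpoint of $z'\pm h$ and $z-w$. Hence $\Delta_z(h/2)\le t+u(z-w)\le2t$ and $\Delta_z(h/4)\le t$, which proves the second.

\emph{Step 2: a set of volume $v$ for each cell.} Discard the labels with $|O_i\cap3Q|>v$, of which there are at most $3^p|Q|/v$. Ignore those with $K_i:=O_i\cap Q$ empty. For each remaining label let $z_i\in K_i$ be the centroid of $K_i$. Then
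\[
\Delta_{z_i}(h)=(u-\psi_i)(z_i+h)+(u-\psi_i)(z_i-h),
\]
which vanishes exactly when both points $z_i\pm h$ lie in $\overline{O_i}$. Thus $|M(z_i,0)|\le|O_i\cap3Q|\le v$, and we can choose $t_i\ge0$ so that $M_i=M(z_i,t_i)$ has volume exactly $v$. The Minkowski--Radon theorem says that $-K\subseteq pK$ for a convex body $K$ with centroid $0$. It gives $(K_i-z_i)/p\subseteq M(z_i,0)$, and so
\begin{equation}\label{eq:centroid}
K_i\subseteq z_i+pM_i.
\end{equation}

\emph{Step 3: packing.} Choose a maximal set $\mathcal J$ of remaining labels for which the sets $z_j+\frac12M_j$ are pairwise disjoint. These sets lie in $2\overline Q$, so $|\mathcal J|\le4^p|Q|/v$. For each remaining $i$ there are $j\in\mathcal J$ and a point $z\in(z_i+\frac12M_i)\cap(z_j+\frac12M_j)$. We claim that $M_i\subseteq32^pM_j$.

If $t_i\le t_j$, then \eqref{eq:engulf} gives
\[
M_i\subseteq4M(z,t_i)\subseteq4M(z,t_j)\subseteq16M_j.
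\]
If $t_i>t_j$, the same argument gives $M_j\subseteq16M_i$. Let $x\in16M_i$ have norm $s>0$ in the norm whose unit ball is $M_j$. Consider the sets $\frac12(\theta x+M_j)$, where $\theta$ runs through $[-1,1]$ in steps of $2/s$. There are at least $s$ of them, their interiors are disjoint, and they lie in $16M_i$. Hence $s2^{-p}v\le16^pv$, so $s\le32^p$. This proves the claim.

Since $z_i\in z_j+\frac12M_j+\frac12M_i$, \eqref{eq:centroid} now gives $K_i\subseteq z_j+(p+1)32^pM_j$. By John's theorem, the set on the right lies in a parallelepiped of volume at most $c_pv$. Take one such parallelepiped for each $j\in\mathcal J$.
\end{proof}

\subsection{Sampling at the critical scale}

In this subsection $0<\tau<\infty$. Put $\ell=n/k\sim(\log k)/\tau$ and $J=\lceil\log k\rceil$. To keep exact exponents we use a ghost sample much larger than the sample, a device found in \cite{devroye}. Draw a sample $U_i$ of size $Jn$ from $P_i$, and take the covariates of $S_i$ to be a uniformly random $n$-subset of $U_i$, independently over $i$. Let $P_i'$ be the empirical measure of $U_i$, and let $U=(U_i)_{i\le k}$. For large $k$ we have $2kJn<k^3$, so $\cC_{2p}$ leaves at most $4^pk^{6pV}$ traces on $U$.

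Fix $L$ and $\eps\in(0,1)$. Apply Lemma~\ref{lem:rel} to one domain at a time with $\delta=k^{-3}$, first to $U_i$ with $\alpha=J^{-1/2}$, and then to $S_i$ with $\alpha=\eps/4$. Almost surely, for all large $k$, all $i\le k$ and all $C\in\cC_L$,
\begin{align}
|P_i'(C)-P_i(C)|&\le O(J^{-1/2})\,(P_i(C)+1/k),\label{eq:ghost}\\
\hat P_i(C)&\le(1+\eps)P_i(C)+m_0/k,\label{eq:crude}
\end{align}
where $m_0=m_0(L,V,\tau,\eps)$. Next, for sets $C_i$ that are fixed given $U$, (F1) yields
\[
\bE\big[e^{\theta n\sum_i\hat P_i(C_i)}\mid U\big]\le\exp\Big(n(e^\theta-1)\sum_iP_i'(C_i)\Big).
\]
Markov's inequality and the definition of $H$ then give
\begin{equation}\label{eq:chernoff}
\bP\Big(\sum_i\hat P_i(C_i)>H\Big(\sum_iP_i'(C_i),t\Big)\ \Big|\ U\Big)\le e^{-nt}.
\end{equation}

\begin{lemma}\label{lem:lucky}
Fix $L$, $\eps>0$ and $R>0$. Call a label $i$ \emph{lucky} for $T\in\cC_{2p}$ if $P_i(T)\le R/k$ and some $C\in\cC_L$ satisfies
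\[
\hat P_i(C\cap T)>H\Big(P_i(C\cap T)+\frac\eps k,\ \frac{\tau+\eps}k\Big).
\]
There is an integer $m_1=m_1(p,V,\tau,\eps)$, independent of $R$, such that almost surely, for all large $k$, every $T\in\cC_{2p}$ has fewer than $m_1$ lucky labels.
\end{lemma}

\begin{proof}
By \eqref{eq:ghost} for $\cC_{L+2p}$, when $k$ is large a lucky label satisfies
\begin{equation}\label{eq:lucky}
P_i'(T)\le\frac{R+1}k\quad\text{and}\quad\hat P_i(C\cap T)>H\Big(P_i'(C\cap T),\frac{\tau+\eps}k\Big)\text{ for some }C\in\cC_L.
\end{equation}
Condition on $U$ and fix the trace of $T$ on $U$. The events \eqref{eq:lucky} are then independent over $i$. If the first condition holds, then $U_i\cap T$ has $O(\log^2k)$ points, on which $\cC_L$ leaves $k^{o(1)}$ traces. By \eqref{eq:chernoff} for a single domain, \eqref{eq:lucky} has probability at most
\[
k^{o(1)}e^{-\ell(\tau+\eps)}\le k^{-1-\eps/(2\tau)}
\]
for large $k$. The probability that it holds for at least $m_1$ labels is thus at most $k^{-m_1\eps/(2\tau)}$. Choose $m_1$ with $m_1\eps/(2\tau)\ge6pV+2$, and sum over the traces of $T$.
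\end{proof}

\begin{lemma}\label{lem:match}
Fix $b,\gamma>0$ and $y<H(b,\tau)$. Almost surely the following holds for all large $k$. Suppose that $\mathcal I$ is a set of $m=\lceil\gamma k\rceil$ labels, that $T_1,\dots,T_m\in\cC_{2p}$ are disjoint, and that $P_i(T_j)\ge b/k$ for all $i\in\mathcal I$ and $j\le m$. Then $\hat P_i(T_j)\ge y/k$ for some $i\in\mathcal I$ and $j\le m$.
\end{lemma}

\begin{proof}
Since $H(b,\tau)>b$, we may assume $y>b$. Choose $0<b'<b$ with $y<H(b',\tau)$, so that $I(y,b')<\tau$. By \eqref{eq:ghost}, each $U_i\cap T_j$ has at least $r=\lceil b'J\ell\rceil$ points. Condition on $U$, and fix $\mathcal I$ and disjoint traces with this last property. Let $s=\lceil y\ell\rceil$. Writing $(x)_j$ for a falling factorial, the probability that $S_i$ contains exactly $s$ of $r$ given points of $U_i$ is
\[
\binom rs\frac{(n)_s(Jn-n)_{r-s}}{(Jn)_r}
=(1+o(1))\binom rsJ^{-s}\Big(1-\frac1J\Big)^{r-s}
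=e^{-\ell(I(y,b')+o(1))}.
\]
Here we used $r^2=o(n)$, $s=o(r)$ and Stirling's formula. For some $\beta>0$ and all large $k$, this is at least $k^{-1+\beta}$. By (F2) and independence over $i$, the probability that no pair $(i,j)$ succeeds is at most $\exp(-\gamma^2k^{1+\beta})$. There are at most $2^k(4^pk^{6pV})^m=e^{O(k\log k)}$ choices of $\mathcal I$ and the traces, so a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1--5 prove part (a), so assume $\tau<\infty$ until Step 7. We show that almost surely
\begin{equation}\label{eq:goal}
\limsup_k\,\sup_{g}\big(\hAdv_k(g)-\Lambda_\tau(g)\big)\le0,\qquad
\liminf_k\hAdv_k(g)\ge\Lambda_\tau(g)\ \text{ for all }g,
\end{equation}
and that the second bound is uniform in $g$ under \eqref{eq:compact}. Taking suprema over $\zeta$ then gives the convergence statements. Throughout, $\eps\in(0,1)$ is fixed and finally tends to $0$ along a sequence.

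\paragraph{Step 1: reduction to finitely many types.}
Take an open cube $Q$ with $\nu_g(\bR^p\setminus Q)\le\eps$ for all $g$. If the features are bounded, let $Q$ contain all their values. Put $\eta=\eps/|Q|$, and let $E_1,\dots,E_m$ be the partition from Assumption~\ref{as:bdd}(c). Say that label $i$ has type $j$ if $D_i\in E_j$. The number $k_j$ of such labels satisfies $k_j/k\to\mu_j:=\mu(E_j)>0$ almost surely. Choose $D_j^*\in E_j$ and put $r_j=(\rho^g_{D_j^*}-\eta)_+\one_Q$. Then
\begin{equation}\label{eq:types}
r_j\le\rho_D^g\le r_j+2\eta\quad\text{a.e.\ on }Q,\text{ for }D\in E_j.
\end{equation}
Let $\Lambda^*(g)=\sup\sum_jH(\int q_jr_j,\tau\mu_j)$, the supremum being over soft partitions $(q_j)_{j\le m}$. We claim that
\begin{equation}\label{eq:reduce}
\Lambda^*(g)\le\Lambda_\tau(g)\le\Lambda^*(g)+o_\eps(1).
\end{equation}
The first inequality follows from \eqref{eq:types}. For the second, let $(E_s',q_s')$ be admissible in Definition~\ref{def:limit}, and put $a_s=\inf_{D\in E_s'}\int q_s'\,dP_D^g$. Let $w_{sj}=\mu(E_s'\cap E_j)/\mu(E_s')$. If $\mu(E_s')=0$, instead let $w_{sj}=1$ for one $j$ with $E_s'\cap E_j\ne\emptyset$, and $w_{sj}=0$ otherwise. Whenever $w_{sj}>0$, \eqref{eq:types} gives
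\[
\int q_s'r_j\ge(a_s-e_s)_+,\qquad e_s:=\int_{\bR^p\setminus Q}q_s'\,d\nu_g+2\eta\int_Qq_s',
\]
and $\sum_se_s\le3\eps$. The functions $q_j=\sum_sw_{sj}q_s'$ form a soft partition, and $\mu_j\ge\sum_sw_{sj}\mu(E_s')$. By superadditivity and homogeneity,
\[
\sum_jH\Big(\int q_jr_j,\tau\mu_j\Big)\ge\sum_{s,j}w_{sj}H\big((a_s-e_s)_+,\tau\mu(E_s')\big)
=\sum_sH\big((a_s-e_s)_+,\tau\mu(E_s')\big).
\]
Since $\sum_sa_s\le\bar\Lambda$, \eqref{eq:stable} proves the claim.

\paragraph{Step 2: reduction to slabs.}
Given $g$, choose a grid of $N_g$ subcubes of $Q$ with $\sum_j\|r_j-\bar r_j\|_1\le\eps$, where $\bar r_j$ is obtained by averaging $r_j$ over each subcube. These averaging operators are $L^1$ contractions that converge strongly to the identity. Under \eqref{eq:compact}, one grid therefore works for all $g$.

Take a soft partition that comes within $\eps$ of $\Lambda^*(g)$. In each subcube $G$, choose disjoint slabs $G_j$ of volumes $\int_Gq_j$, and put $a_j=\sum_G\int_{G_j}r_j$. Since $\sum_G\int_{G_j}\bar r_j=\int q_j\bar r_j$, we have $\sum_j|a_j-\int q_jr_j|\le2\eps$. Hence
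\begin{equation}\label{eq:slabs}
\sum_jH(a_j,\tau\mu_j)\ge\Lambda_\tau(g)-o_\eps(1).
\end{equation}
If $\sD$ is finite, we may take the $E_j$ to be singletons. Since $a_j\le P^g_{D_j^*}(\bigcup_GG_j)$, \eqref{eq:slabs} then shows that $\Lambda_\tau(\phi)$ is at most \eqref{eq:new}. The reverse inequality holds by definition.

\paragraph{Step 3: the case $\tau=0$.}
Once every $k_j\ge N_g$, each slab $G_j$ can be given its own label of type $j$. Lemma~\ref{lem:heads}(b), \eqref{eq:types} and \eqref{eq:slabs} then give
\[
\Lambda_0(g)-o_\eps(1)\le\Adv_k(g)\le\Lambda_0(g).
\]
It remains to show that $\sup_g|\hAdv_k(g)-\Adv_k(g)|\to0$. Note that $k\log(kn)/n\to0$. Under \eqref{eq:growth}, the proof of Theorem~\ref{thm:rate}(a) with $\delta=k^{-2}$ suffices.

For bounded features, and again in Step 5, we approximate cells by polytopes. Given a head, put $K_i=O_i\cap Q$ and take $K_i^\pm$ and $L$ from (F3) with $\gamma=\eps/(B_\rho|Q|)$. If $K_i$ is empty, let $K_i^\pm$ be empty. Then
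\begin{equation}\label{eq:sandwich}
\sum_iP_i^g(K_i^+\setminus K_i^-)\le\eps .
\end{equation}
Tuples of $k$ sets from $\cC_L$ leave $e^{O(k\log(kn))}$ traces on $2kn$ points. Apply Lemma~\ref{lem:rel} to them, with $\delta=k^{-2}$ and $\alpha=\sqrt\kappa\to0$. It shows that $\sum_i(\hat P_i^g-P_i^g)(K_i^\pm)\to0$, uniformly over $g$ and heads. For bounded features, \eqref{eq:sandwich} thus gives $\sup_g|\hAdv_k(g)-\Adv_k(g)|\le\eps+o(1)$. This proves \eqref{eq:goal} for $\tau=0$, with the stated uniformity.

\paragraph{Step 4: the lower bound for $\tau>0$.}
Round $a_j/\mu_j$ down to a multiple $b_j$ of $\eps$. As $a_j\le1$, the $b_j$ lie in a finite set that does not depend on $g$. Ignore types with $b_j=0$. For each other type, cut the slabs $G_j$ into thinner slabs on which $r_j$ has integral exactly $b_j/k$, discarding one remainder per subcube. This produces at least $k\mu_j-N_g$ thin slabs. By \eqref{eq:types}, each has $P_i^g$-probability at least $b_j/k$ for every label $i$ of type $j$.

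Join such a label $i$ to such a slab $K$ if $\hat P_i^g(K)\ge(H(b_j,\tau)-\eps)/k$, and take a maximal matching. No edge joins an unmatched label to an unmatched slab. By Lemma~\ref{lem:match}, for each fixed $\gamma>0$ and all large $k$, the matching has size at least $\min\{k_j,k\mu_j-N_g\}-\lceil\gamma k\rceil$. Lemma~\ref{lem:heads}(b) gives
\[
\hAdv_k(g)\ge\sum_j\mu_jH(b_j,\tau)-\eps-o(1)\ge\Lambda_\tau(g)-o_\eps(1)-o(1).
\]
The last inequality uses homogeneity, $\sum_j|\mu_jb_j-a_j|\le\eps$ and \eqref{eq:slabs}. The almost sure events used here do not depend on $g$, and the $o(1)$ term depends on $g$ only through $N_g$. This proves the second half of \eqref{eq:goal}, with the stated uniformity.

\paragraph{Step 5: the upper bound for $\tau>0$.}
Let $L$ be as in Step 3, $m_0$ as in \eqref{eq:crude}, and $m_1$ as in Lemma~\ref{lem:lucky}. Choose a constant $\xi$ so large that
\[
m_0(m_1+1)c_p|Q|/\xi\le\eps,
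\]
and then set $R=c_pB_\rho\xi$. This order of choices is possible because $m_1$ does not depend on $R$. What follows holds almost surely for all large $k$, simultaneously for all $g$ and all heads.

Apply Lemma~\ref{lem:cover} with $v=\xi/k$. The preimage $T$ under $g$ of each parallelepiped lies in $\cC_{2p}$ and has $P_i(T)\le R/k$ for all $i$. Assign each covered nonempty set $K_i$ to one parallelepiped containing it. Call $i$ \emph{exceptional} if $K_i$ is nonempty and either $K_i$ is not covered or $i$ is lucky for the preimage of its parallelepiped. There are at most $(m_1+1)c_p|Q|k/\xi\le\eps k/m_0$ exceptional labels.

Put $a_i^+=P_i^g(K_i^+)$. If $i$ is not exceptional, taking $C=g^{-1}K_i^+$ in the definition of luck gives
\[
\hat P_i^g(K_i)\le H\big(a_i^++\eps/k,(\tau+\eps)/k\big).
\]
If $i$ is exceptional, \eqref{eq:crude} and $H(a,t)\ge a$ give the same bound with $\eps a_i^++m_0/k$ added. We have $\sum_ia_i^+\le\bar\Lambda+\eps$. Summing over $i$, and using \eqref{eq:sandwich} and \eqref{eq:stable}, we get
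\[
\sum_i\hat P_i^g(K_i)\le\sum_iH\big(P_i^g(K_i),\tau/k\big)+o_\eps(1).
\]
Let $A_j$ be the union of the sets $K_i$ of type $j$. These unions are disjoint subsets of $Q$. By superadditivity and \eqref{eq:types}, the sum on the right is at most
\[
\sum_jH\Big(\int_{A_j}r_j+2\eta|A_j|,\ \frac{\tau k_j}k\Big)\le\Lambda^*(g)+o_\eps(1)\le\Lambda_\tau(g)+o_\eps(1).
\]

It remains to bound $\sum_i\hat P_i^g(O_i\setminus Q)$, which is zero for bounded features. Under \eqref{eq:growth}, the tuples $(g^{-1}(O_i\setminus Q))_i$ leave at most
\[
\Pi_k(k^3)\,4^pk^{6pV}\le e^{5\cV k\log k}
\]
traces on $2kJn$ points, for large $k$. Also $\sum_iP_i^g(O_i\setminus Q)\le\eps$. Lemma~\ref{lem:rel}, applied to $U$ with $\alpha=1/4$ and $\delta=k^{-2}$, gives $\sum_i(P_i')^g(O_i\setminus Q)\le2\eps+O(1/J)\le3\eps$. Now use \eqref{eq:chernoff} with $t=6\cV\tau$, for which $nt\sim6\cV k\log k$, and sum over the traces on $U$. This yields
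\[
\sum_i\hat P_i^g(O_i\setminus Q)\le H(3\eps,6\cV\tau)=o_\eps(1),
\]
because $H$ is continuous and $H(0,t)=0$. This completes the proof of \eqref{eq:goal} and of part (a).

\paragraph{Step 6: part (b).}
Superadditivity gives $\Lambda_\tau(g)\le H(\Lambda_0(g),\tau)$. For the lower bound, take distinct domains $D_1^*,\dots,D_r^*$, a partition $A_1,\dots,A_r$ of $\bR^p$, and $0<\alpha<1$. In Definition~\ref{def:limit}, give the set $\{D_j^*\}$ the function $(1-\alpha)\one_{A_j}+\alpha\mu(\{D_j^*\})$. Give the set $E_0$ of all other domains, if it is nonempty, the constant $\alpha\mu(E_0)$. Superadditivity and homogeneity, followed by taking suprema, give
\[
\Lambda_\tau(\phi)\ge(1-\alpha)\Lambda_0(\phi)+\alpha H(1,\tau/\alpha).
\]
This exceeds $\Lambda_0(\phi)$ for small $\alpha$, since $H(1,t)\to\infty$ as $t\to\infty$.

\paragraph{Step 7: part (c).}
Fix $g=\zeta\circ\phi$ and a positive integer $t$. For large $k$ we have $n':=\lceil k\log k/t\rceil\ge n$. The empirical measure of $n'$ points is the average of those of its $n$-subsets. By Jensen's inequality, $\bE\hAdv_k(g)$ is at least its value for sample size $n'$. Part (a) and Fatou's lemma give
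\[
\liminf_k\bE\hAdv_k(g)\ge\Lambda_t(g)\ge H(1,t),
\]
where the last bound takes $E_1=\sD$ and $q_1=1$. Since $t$ is arbitrary, $\bE\hAdv_k(g)\to\infty$.

The variable $Z=n\hAdv_k(g)$ is the largest size of a subsample whose points some head places in their correct cells. This property is inherited by subsets, so $Z$ is a configuration function of independent variables. Such functions satisfy $\bP(Z\le\bE Z-s)\le e^{-s^2/(2\bE Z)}$ \cite{blm}. Almost surely $Z\ge k$, as the Voronoi diagram of one feature vector from each domain shows. Thus $\bP(Z\le\bE Z/2)\le e^{-k/8}$, and (c) follows. \qed

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:inv}}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
The adversarial term converges uniformly by Theorem~\ref{thm:main}(a). For each $j\le n$, the $j$th points of $S_1,\dots,S_k$ are independent draws from the mixture $\int D\,d\mu(D)$. By the VC inequality and averaging over $j$, the largest deviation of the prediction term from its mean has expectation $O(\sqrt{\log k/k})$. Changing one of the independent blocks $(D_i,S_i)$ changes this deviation by at most $1/k$. By McDiarmid's inequality it tends to $0$ almost surely. Finally,
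$\cL_\tau(\hat f_k,\hat\phi_k)-\inf\cL_\tau\le2\sup|\hat\cL_k-\cL_\tau|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
The bounds $H(1,\tau)\le\Lambda_\tau(g)\le H(\Lambda_0(g),\tau)$, noted in Steps 6 and 7, use only Definition~\ref{def:limit}. If $\phi$ is invariant, then $\Lambda_0(\phi)=1$, and equality follows.

Otherwise, by continuity, there are $g=\zeta\circ\phi$, a Borel set $A$, a number $\beta\in(0,1)$, and nonempty open sets $E_1,E_2\subseteq\sD$ with
\[
\inf_{D\in E_1}P_D^g(A)>\beta>\sup_{D\in E_2}P_D^g(A).
\]
Let $E_3$ be the rest of $\sD$, omitted if empty, and let $\alpha=\min\{\mu(E_1),\mu(E_2)\}>0$. Use the soft partition
\[
q_1=\mu(E_1)+\alpha(\one_A-\beta),\qquad q_2=\mu(E_2)-\alpha(\one_A-\beta),\qquad q_3=\mu(E_3).
\]
Then $\inf_{D\in E_j}\int q_j\,dP_D^g\ge\mu(E_j)$, with strict inequality for $j=1,2$. Since $H(a+a',t)\ge H(a,t)+a'$, we obtain $\Lambda_\tau(g)>\sum_j\mu(E_j)H(1,\tau)=H(1,\tau)$.
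\end{proof}

\end{document}
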